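# Learning Mean-Field Representations Without a Function Class: Online Equilibrium Learning with a Near-Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Makkar et al. (2026) study mean-field games in which the population affects rewards and transitions through an unknown $d$-dimensional statistic. They learn from offline data, given a finite class containing the true model, and leave online learning and efficient computation open. We show that an online learner needs no class of features or models. It measures a population by mixing a small amount of it into another population and observing the change in a payoff. For horizon $H$, this gives a representation with $\tilde O(dH)$ coordinates that is evaluated at polynomial cost and can be refuted only $\tilde O(d^2H^2)$ times.

We use this representation to reduce equilibrium learning to single-agent reinforcement learning. For fixed $d$, $H$ and Lipschitz constants, the reduction finds an $\varepsilon$-Nash equilibrium with $\tilde O(\varepsilon^{-dH})$ calls to a single-agent solver, $\tilde O(\varepsilon^{-dH-8})$ further simulator episodes, and polynomial computation. These bounds do not depend on the numbers of states and actions, and they require neither monotonicity nor contraction. Any such reduction needs $\Omega(\varepsilon^{-dH+1})$ solver calls, even if it is given the representation. Hiding the representation therefore changes the exponent by at most an absolute constant.

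## 1 Introduction

A mean-field game replaces many interacting agents by one agent facing a population distribution (Huang et al., 2006; Lasry and Lions, 2007). This removes the dependence on the number of agents, but the distribution has one coordinate for every state-action pair. Makkar et al. (2026) address this second obstacle by assuming that the distribution matters only through the mean of an unknown feature map into $\mathbb R^d$. In a routing game, the means are the loads on the edges of a network that the learner cannot see.

Their guarantee is governed by the size of a given model class, and $d$ does not appear in it. Existing online guarantees for general games also assume a model class. If nothing is known about the features, the logarithmic covering number of that class grows linearly with the number of state-action pairs. This leaves a basic question: *does the existence of a low-dimensional representation suffice for scalable learning, when the learner knows nothing else about it?*

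We show that it does. Suppose two populations give different payoffs to some agent. Along the segment between them, that payoff responds to a direction in the hidden feature space. We add a small mass of a third population along the segment and record the change in payoff. This measures one linear functional of its hidden features, at a cost independent of the state and action spaces. We call the measurement a *probe*. Few probes are needed, and they can be built as the search for an equilibrium demands them.

The closest result is due to Huang, He and Krause (2024). Given a realizable class $\mathcal M$, they learn an equilibrium through $O(\log|\mathcal M|)$ single-agent model-elimination problems, using exponential computation. Their sample bound is better when a small class is available. Our reduction needs no class, accepts any single-agent solver, and has polynomial overhead for fixed $dH$.

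### 1.1 Contributions

Write $D=dH$.

1. We give a **representation learner that uses no function class** (Theorem 1). Its dimension, evaluation cost and number of mistakes are polynomial in $D$, the Lipschitz scale and the inverse accuracy.
2. We give a **reduction from mean-field equilibrium learning to single-agent RL** with $\tilde O(\varepsilon^{-D})$ solver calls and $\tilde O(\varepsilon^{-D-8})$ further episodes (Theorem 2). It covers population-dependent transitions using a simulator. If the population affects only rewards, deploying policies is enough.
3. We prove a **lower bound** of $\Omega(\varepsilon^{-D+1})$ solver calls that holds with known features (Theorem 3). The optimal exponent of the total number of interactions is thus $D+O(1)$.

For population-dependent transitions without a simulator, we obtain $O(\varepsilon^{-D})$ solver calls and $\varepsilon^{-O(D)}$ episodes (Proposition 4).

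### 1.2 Notation

The state and action spaces $\mathcal X,\mathcal A$ are finite and arbitrarily large. Stages are $h=0,\dots,H-1$, the initial law is fixed, and $\Pi$ is the set of Markov policies. For $m=(m_0,\dots,m_{H-1})\in(\mathbb R^d)^H=\mathbb R^D$, put $\|m\|=\max_h\|m_h\|_2$, and let $\mathbb B$ be the unit ball of this norm. By comparing volumes, a subset of $\mathbb B$ with pairwise distances greater than $t$ has at most $(1+2/t)^D$ points.

## 2 Mean-Field Games with a Hidden Representation

### 2.1 Flows and frozen control problems

We use the model of Makkar et al. (2026), rescaled so that features have norm at most one. There are unknown features $f_h(x,a)\in\mathbb R^d$, rewards $r_h(x,a,m_h)\in[0,1]$, and kernels $T_h(\cdot\mid x,a,m_h)$.

**Assumption 1 (Boundedness and continuity).** We have $\|f_h(x,a)\|_2\le1$. As functions of $m_h$ in the Euclidean unit ball, $r_h$ is $L_{r,h}$-Lipschitz and $T_h$ is $L_{T,h}$-Lipschitz in total variation.

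A *flow* is any sequence $\nu\in\Delta(\mathcal X\times\mathcal A)^H$. Its representation
$$m(\nu)=(\mathbb E_{\nu_h}f_h)_{h<H}\in\mathbb B$$
is affine in $\nu$. Substituting $m(\nu)$ into $r$ and $T$ gives an ordinary MDP, the *frozen problem* at $\nu$. Let $V(\pi;\nu)$ be the value of $\pi$ in this MDP, and let $\Phi(\pi;\nu)$ be its sequence of state-action laws.

The game is *reward-coupled* if $T$ does not depend on $m$. This includes all one-step games, such as the routing game of Makkar et al.

### 2.2 Equilibrium

A *mixture* $w$ is a finitely supported distribution on $\Pi$, from which each agent draws a policy at the start. Extend $V$ and $\Phi$ linearly to mixtures, and put $P_w=\Phi(w;\cdot)$. Stage $h$ of $P_w\nu$ depends only on earlier stages of $\nu$. Hence $P_w$ has a unique fixed point $\nu^w$, the population flow of $w$, and
$$P_w^H\nu=\nu^w\quad\text{for every }\nu. \tag{1}$$
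Define
$$J(\pi;w)=V(\pi;\nu^w),\qquad \operatorname{Gap}(w)=\sup_{\pi\in\Pi}J(\pi;w)-J(w;w).$$
Our algorithms output mixtures. The Markov policy that plays $a$ with probability proportional to $\nu^w_h(x,a)$ has the same flow and the same gap.

Set
$$\Lambda=\prod_h(1+2L_{T,h}),\qquad L_0=\max\Big\{H,\ \sum_h(L_{r,h}+HL_{T,h})\Big\},\qquad L=\Lambda L_0,\qquad Q=\frac L\varepsilon .$$
We assume $Q\ge4$. The factor $\Lambda$ equals one in reward-coupled games and can be exponential in $H$ otherwise. The learner knows $H$ and upper bounds on $d$ and the Lipschitz constants.

## 3 Online Learning Framework

### 3.1 Access to the game

We consider two standard ways to obtain episodes.

- **Simulator.** The learner supplies a policy and a flow, given as weighted lists of state-action pairs. It receives an episode of the frozen problem. Guo et al. (2019) use a simulator that likewise takes the population law as input.
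- **Deployment.** The learner supplies a policy and a mixture $w$. It receives an episode of the frozen problem at $\nu^w$. This is the sampling model of Huang, He and Krause (2024), with mixtures allowed.

The learner also has a **single-agent solver**. Given an accessible flow $\nu$, it returns a policy $\pi$ with $V(\pi;\nu)\ge\sup_{\pi'}V(\pi';\nu)-\varepsilon/8$. Any PAC algorithm for the frozen problems can serve, with its failure probability divided among the calls. We count solver calls separately from other episodes. The learner never observes $f$ or $m$.

### 3.2 Tests and probes

Let $\mathcal U$ be a convex set of flows, and fix $u_0\in\mathcal U$. A *test* is a function $O:\mathcal U\to\mathbb R$ that the learner can evaluate approximately and that satisfies
$$|O(u)-O(u')|\le L\|m(u)-m(u')\|.$$
For example, $V(\pi;\cdot)$ is a test.

Fix an accuracy $\alpha\in(0,L]$ and a positive integer $k$ such that
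$$2^k>(200k^2L/\alpha)^{2D}. \tag{2}$$
This forces $k\ge D$, and some $k=O(D\log(2DL/\alpha))$ satisfies it. Put
$$p=2k^2,\qquad \tau=\frac{\alpha}{30\sqrt k},\qquad \sigma=\frac{\alpha}{16L},\qquad s=\frac{\tau\sigma}{8Lp^2}.$$

The learner keeps *anchors* $b_1,\dots,b_p\in\mathcal U$, all initially $u_0$. For independent uniform variables $\theta\in[0,1]$ and $\xi\in[0,1]^p$, and flows $v,v'$, define
$$a(\xi)=\frac1p\sum_{l=1}^p\big(\xi_lb_l+(1-\xi_l)u_0\big),$$
$$N(u)=(1-\sigma-s)\big((1-\theta)v+\theta v'\big)+\sigma a(\xi)+su .$$
The *probe* of a triple $(O,v,v')$ is
$$z_{O,v,v'}(u)=\frac1s\,\mathbb E\big[O(N(u))-O(N(u_0))\big]. \tag{3}$$

A test need not be differentiable, so its difference quotients need not be close to linear. The term $\sigma a(\xi)$ smooths the test, but only along the hidden features of the anchors. The learner must therefore find good anchors as well as good probes.

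A *hypothesis* $z:\mathcal U\to\mathbb R^j$ is a list of $j<k$ probes. We want it to be nearly affine and to determine every test. Accordingly, there are two kinds of *counterexample*.

- **Nonlinearity:** a convex combination $u=\sum_ic_iu_i$ of at most $k$ flows with $\|z(u)-\sum_ic_iz(u_i)\|_\infty>2\tau$.
- **Insufficiency:** a test $O$ and flows $v,v'$ with $|O(v)-O(v')|>\|z(v)-z(v')\|_2+\alpha$.

**Algorithm 1 (Representation learning).** Work in epochs, each starting with the empty hypothesis.

1. On each of the first $k-1$ insufficiency counterexamples of an epoch, append its probe to $z$.
2. On the $k$-th, end the epoch. The *witnesses* are the $2k$ flows in these counterexamples.
3. On a nonlinearity counterexample, end the epoch. The witnesses are the flows $u_i$.
4. When an epoch ends, write its witnesses into unused anchor slots.

### 3.3 Equilibrium algorithm

Let $k$ be the least positive integer with $2^k>(8000Hk^3Q)^{2D}$, and put $\alpha=\varepsilon/(40Hk)$. Then (2) holds and $k=O(D\log(DQ))$.

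The algorithm runs in rounds, each using the current hypothesis $z$. A round keeps a *library* of flows $\rho$, initially $\{u_0\}$, with estimates $\hat z(\rho)$. Every estimate of $z$ has sup-norm accuracy $\tau$. Let $Z$ be the convex hull of the library estimates.

To *check* a convex combination $\zeta=\sum_ic_i\hat z(\rho_i)$ with at most $k$ terms, form $u=\sum_ic_i\rho_i$ and estimate $z(u)$. If the estimate is more than $4\tau$ from $\zeta$, this is a nonlinearity counterexample. Otherwise
$$\|z(u)-\zeta\|_\infty\le5\tau. \tag{4}$$
By Carathéodory's theorem, every point of $Z$ is such a combination.

A round also keeps *landmarks* $(\zeta_i,v_i,\pi_i,\rho_i)$, initially none. Tile $\mathbb R^j$ by closed cubes of side $\tau$, and measure distances in the sup norm. A cube is *served* if it lies entirely within $12\tau$ of some $\zeta_i$. When $j=0$ there is a single cube.

**Algorithm 2 (Equilibrium learning).** Whenever a counterexample appears, pass it to Algorithm 1 and start a new round.

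1. **Explore.** While an unserved cube meets $Z$, choose $\zeta$ in the intersection and check it, obtaining a flow $v$. Call the solver at $v$ to get $\pi$. Sample an empirical flow $\rho$ with $\|m(\rho)-m(\Phi(\pi;v))\|\le\alpha/L$. Record the landmark $(\zeta,v,\pi,\rho)$ and add $\rho$ to the library.

2. **Match.** Solving one linear program per served cube $C$, find a convex combination $\zeta=\sum_iw_i\hat z(\rho_i)\in C$ that uses only landmarks with $\operatorname{dist}(\zeta_i,C)\le13\tau$. Reduce it to at most $k$ terms, number these from one, and check it. Put $\nu=\sum_iw_i\rho_i$, and let $w$ give weight $w_i$ to $\pi_i$.

3. **Verify.** Call the solver at a sampled approximation of $\nu^w$ whose values $V(\pi;\cdot)$ are all accurate to $\alpha$, obtaining $\pi^+$. For each $\pi\in\{\pi^+,\pi_1,\pi_2,\dots\}$, each index $i$ from Step 2, and each $0\le t<H$, consider the tests $V(\pi;\cdot)$ and
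$$O_{\pi,t,i}(u)=V\Big(\pi;\,P_w^t\Big[\sum_{l<i}w_l\Phi(\pi_l;\nu)+w_i\Phi(\pi_i;u)+\sum_{l>i}w_l\Phi(\pi_l;v_l)\Big]\Big). \tag{5}$$
For each of these tests $O$, estimate $|O(\nu)-O(v_i)|$ within $\alpha/2$. If an estimate exceeds $5\alpha/2$, submit $(O,\nu,v_i)$ as an insufficiency counterexample. Otherwise return $w$.

The tests (5) detect features that affect payoffs only through the later motion of the population. They do not themselves contain probes, so the factor $1/s$ in (3) is paid once, whatever the horizon.

## 4 Provable Representation and Equilibrium Learning

### 4.1 Learning the representation

**Theorem 1 (Polynomial representation learning).** Algorithm 1 has the following properties.

1. Every sequence of counterexamples, even one chosen adversarially, has length less than $k^2$.
2. Every hypothesis satisfies $\|z(u)-z(u')\|_\infty\le L\|m(u)-m(u')\|$.
3. For any $u$, one can estimate $z(u)$ within $\tau$, with probability $1-\delta$, from $O(k^2(L/\alpha)^2\log(k/\delta))$ test evaluations of accuracy $s\tau/4=\Theta(\alpha^3/(L^2k^5))$.

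The proof is in App. A.2. The learner cannot tell whether its anchors smooth the relevant directions. We show that an epoch can end only if one of its witnesses supplies a missing direction, and that this can happen only a few times.

**Remark 1 (Why counterexamples are needed).** Let $H=d=1$, give one hidden action feature $1$ and all others feature $0$, and let every action pay the mean feature. A representation valid on all flows must find the hidden action, which takes a cost growing with $|\mathcal A|$. The same is true of the social optimum. Equilibrium learning escapes this obstacle because an unsuccessful candidate yields a counterexample.

### 4.2 Nash-gap guarantee

**Theorem 2 (Reduction to single-agent RL).** Under Assumption 1 and with simulator access, Algorithm 2 returns, with probability at least $1-\delta$, a mixture $w$ of at most $k=O(D\log(DQ))$ policies with $\operatorname{Gap}(w)\le\varepsilon$. It uses
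$$k^{O(D)}Q^{D}\ \text{ solver calls},\qquad k^{O(D)}Q^{D+8}\log^2(2/\delta)\ \text{ further episodes},$$
and $(DQ)^{O(D)}\operatorname{polylog}(2/\delta)$ operations outside the solver, counting the handling of one state or action as one operation. For reward-coupled games, deployment access suffices.

The proof is in App. A.3. The state and action spaces enter only through the solver. For example, suppose the frozen problems are linear MDPs (Jin et al., 2020). For fixed $D$ and $L$, the whole procedure then has polynomial sample complexity independent of $|\mathcal X|$, with no restriction on $f$.

### 4.3 A nearly matching lower bound

**Theorem 3 (Lower bound with known features).** Fix $d,H$ with $D\ge2$. Suppose a learner makes at most $S(\varepsilon)$ solver calls and at most $E(\varepsilon)<\infty$ simulator queries, where $S$ and $E$ do not depend on $|\mathcal X|$ or $|\mathcal A|$. Suppose it attains gap at most $\varepsilon$, with probability $2/3$, in every reward-coupled game with $L_{r,h}\le2$. Then, for some $c_D>0$ and all sufficiently small $\varepsilon$,
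$$S(\varepsilon)\ge c_D\,\varepsilon^{-(D-1)}.$$
This holds even if the learner knows $f$ and $T$ and the solver is exact.

The proof is in App. A.4. Count solver calls and episodes together. Theorems 2 and 3 place the optimal exponent of $1/\varepsilon$ in $[D-1,D+8]$, both for known and for unknown features. In particular, the exponent must contain the product $dH$.

### 4.4 General games without a simulator

With population-dependent transitions, $w\mapsto m(\nu^w)$ is not affine, and deployment cannot implement (3). A coarser argument still avoids any dependence on the state and action spaces.

**Proposition 4 (Deployment access).** Under Assumption 1 and with deployment access only, a mixture of gap at most $\varepsilon$ can be found with probability $1-\delta$. This takes at most $1+(17Q)^D$ solver calls and $(DQ)^{O(D)}\operatorname{polylog}(2/\delta)$ further episodes and operations.

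The proof is in App. A.5.

## 5 Related Work

**Mean-field RL.** Many guarantees assume contraction (Guo et al., 2019) or monotonicity (Perrin et al., 2020). Huang, Yardim and He (2024) and Huang, He and Krause (2024) replace these assumptions by a realizable model class. Mean-field PSRO (Muller et al., 2022) uses a best-response oracle and no model class. Its termination proof counts deterministic policies, and its restricted games are left to black-box optimization. Proposition 4 uses the same outer loop and bounds both costs.

**Aggregative games and fixed points.** When the aggregate is known, one can compute equilibria by discretizing its range (Kearns and Mansour, 2002; Cummings et al., 2015). Step 2 of Algorithm 2 applies this idea in learned coordinates. Theorem 3 rests on the fixed-point lower bound of Chen and Teng (2007). Encoding a fixed-point problem through imitation payoffs is a standard device (see Babichenko, 2016). The exponential shifts in App. A.5 come from graph clustering (Miller et al., 2015).

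**Representation learning from queries.** Fornasier et al. (2012) recover hidden linear structure from finite differences, at a cost depending on the ambient dimension. De et al. (2019) handle gradients implicitly and obtain dimension-free tests under the Gaussian measure. Here only convex combinations of flows are available, and the smoothing distribution must itself be learned. A probe is a smoothed influence function (Hampel, 1974). Refining a set of tests through counterexamples follows Angluin (1987), and the determinant arguments follow Awerbuch and Kleinberg (2008) and Abbasi-Yadkori et al. (2011).

## 6 Conclusion and Future Work

A low-dimensional population representation can be exploited with no prior description of it. Equilibrium learning then reduces to single-agent RL with exponent $dH+O(1)$, and no reduction of this kind improves the leading term.

Two questions remain. The exact additive constant is open, including the choice between $D-1$ and $D$ for solver calls. We also do not know whether $\varepsilon^{-D-O(1)}$ episodes suffice with population-dependent transitions and deployment access alone.

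## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- D. Angluin (1987). Learning regular sets from queries and counterexamples. *Information and Computation* 75.
- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS* 74.
- Y. Babichenko (2016). Query complexity of approximate Nash equilibria. *JACM* 63.
- X. Chen, S.-H. Teng (2007). Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088; conference version in *FOCS*.
- R. Cummings, M. Kearns, A. Roth, Z. S. Wu (2015). Privacy and truthful equilibrium selection for aggregative games. *WINE*.
- A. De, E. Mossel, J. Neeman (2019). Is your function low dimensional? *COLT*.
- M. Fornasier, K. Schnass, J. Vybíral (2012). Learning functions of few arbitrary linear parameters in high dimensions. *Foundations of Computational Mathematics* 12.
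- X. Guo, A. Hu, R. Xu, J. Zhang (2019). Learning mean-field games. *NeurIPS*.
- F. Hampel (1974). The influence curve and its role in robust estimation. *JASA* 69.
- J. Huang, N. He, A. Krause (2024). Model-based RL for mean-field games is not statistically harder than single-agent RL. *ICML*.
- J. Huang, B. Yardim, N. He (2024). On the statistical efficiency of mean-field reinforcement learning with general function approximation. *AISTATS*.
- M. Huang, R. Malhamé, P. Caines (2006). Large population stochastic dynamic games. *Communications in Information and Systems* 6.
- C. Jin, Z. Yang, Z. Wang, M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- M. Kearns, Y. Mansour (2002). Efficient Nash computation in large population games with bounded influence. *UAI*.
- J.-M. Lasry, P.-L. Lions (2007). Mean field games. *Japanese Journal of Mathematics* 2.
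- A. Makkar, B. Unger, J. Kwon, M. Laurière, E. Vinitsky, Y. Efroni (2026). Towards scaling reinforcement learning to massive populations: learning mean-field representations. arXiv:2609.02928.
- G. Miller, R. Peng, A. Vladu, S. C. Xu (2015). Improved parallel algorithms for spanners and hopsets. *SPAA*.
- P. Muller et al. (2022). Learning equilibria in mean-field games: introducing mean-field PSRO. *AAMAS*; arXiv:2111.08350.
- S. Perrin et al. (2020). Fictitious play for mean field games: continuous time analysis and applications. *NeurIPS*.

## Appendix A: Proofs

### A.1 Sensitivity and sampling

For two flows, let $e(\nu,\nu')\in\mathbb R^H$ have entries $\|m_h(\nu)-m_h(\nu')\|_2$. Let $B$ be the matrix with $B_{hl}=2L_{T,l}$ for $l<h$ and zeros elsewhere. Vector inequalities are entrywise.

**Lemma 1 (Sensitivity).** For every mixture $w$,
$$e(P_w\nu,P_w\nu')\le B\,e(\nu,\nu'),\qquad |V(w;\nu)-V(w;\nu')|\le L_0\|m(\nu)-m(\nu')\|,\qquad \sum_{t\ge0}B^t\mathbf 1\le\Lambda\mathbf 1 .$$
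Consequently, $V(\pi;P_w^t\,\cdot)$ and the functions (5) satisfy the Lipschitz condition for tests, and $|J(\pi;w)-J(\pi;w')|\le L\|w-w'\|_1$.

*Proof.* Run the same policy in both frozen problems and couple the transitions. The stage-$h$ laws differ in total variation by at most $\sum_{l<h}L_{T,l}e_l$. The first two bounds follow because $\|f_h\|_2\le1$ and $r_h\in[0,1]$.

The matrix $B$ is nilpotent, and $y=\sum_tB^t\mathbf 1$ solves $y=\mathbf 1+By$. Thus $y_0=1$ and $y_{h+1}=(1+2L_{T,h})y_h$, which gives the third bound. Composing these bounds proves the claim about tests.

Finally, $e=e(\nu^w,\nu^{w'})$ satisfies $e\le Be+\|w-w'\|_1\mathbf 1$. Hence $e\le\Lambda\|w-w'\|_1\mathbf 1$. ∎

**Lemma 2 (Sampling).** Every test in Algorithm 2 can be evaluated within $\eta\le L$, with probability $1-\delta$, from $O(k(L/\eta)^2\log(k/\delta))$ simulator episodes. The sampled flows in Steps 1 and 3 can be obtained at this cost with $\eta=\alpha$.

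*Proof.* Replace each occurrence of $\Phi$, including those in $P_w$, by the empirical flow of $n$ fresh episodes. There are at most $k+H\le2k$ occurrences.

Conditionally on the input flow, an empirical feature mean has expected error at most $n^{-1/2}$. One episode changes that error by at most $2/n$. By McDiarmid's inequality and a union bound, all these errors are at most $\kappa=O(\sqrt{\log(k/\delta)/n})$.

By Lemma 1, the accumulated representation error is at most $\kappa\sum_tB^t\mathbf 1\le\Lambda\kappa\mathbf 1$. It changes every value by at most $L\kappa$. Averaging $n$ further returns adds an error $O(H\kappa)$. Take $\kappa$ to be a small multiple of $\eta/L$. For the flow in Step 3, use (1). ∎

### A.2 Proof of Theorem 1

We first show that a probe separates the two flows that created it.

**Lemma 3 (Separation).** The probe $z$ of $(O,v,v')$ satisfies
$$|z(v')-z(v)|\ge|O(v')-O(v)|-\alpha/2 .$$

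*Proof.* Put $c=1-\sigma-s$. For $0\le t\le1-\sigma$, let
$$\varphi(t)=\mathbb E_\xi\,O\big((1-\sigma-t)v+tv'+\sigma a(\xi)\big).$$
Then
$$z(v')-z(v)=\frac1s\int_0^1\big[\varphi(c\theta+s)-\varphi(c\theta)\big]d\theta=\frac1c\Big[\frac1s\int_c^{c+s}\varphi-\frac1s\int_0^s\varphi\Big].$$
For $t\le s$, the flow defining $\varphi(t)$ gives weight at least $c$ to $v$, so $|\varphi(t)-O(v)|\le2L(\sigma+s)$. For $t\ge c$, the same holds with $v'$. Now use $0<c\le1$ and $4L(\sigma+s)\le8L\sigma=\alpha/2$. ∎

Fix an epoch, so that the anchors are fixed. The following objects are used only in the analysis. Let $x(u)=m(u)-m(u_0)$, let $X$ be the $D\times p$ matrix with columns $x(b_l)$, and put
$$\lambda=\frac{\tau}{2L},\qquad \Sigma=\lambda^2I+XX^\top,\qquad y(u)=\Sigma^{-1/2}x(u).$$
Call $u$ *covered* if $\|y(u)\|_2\le1$. Since $y$ is affine, the covered flows form a convex set.

**Lemma 4 (Linearity on covered flows).** For every probe $z$ built with the current anchors, there is $\gamma\in\mathbb R^D$ with $\|\gamma\|_2\le2L\sqrt p$ such that
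$$|z(u)-\langle\gamma,y(u)\rangle|\le\tau\quad\text{for all covered }u .$$

*Proof.* Write $O=G\circ m$, and extend $G$ to an $L$-Lipschitz function on $(\mathbb R^D,\|\cdot\|)$ by McShane's theorem. We have
$$m(N(u))=q(\theta)+\frac\sigma pX\xi+s\,x(u),$$
where $q(\theta)$ depends on neither $\xi$ nor $u$.

Let $u$ be covered, and put $\beta=X^\top\Sigma^{-1}x(u)$ and $\beta'=\lambda\Sigma^{-1}x(u)$. Then
$$x(u)=X\beta+\lambda\beta',\qquad \|\beta\|_2^2+\|\beta'\|_2^2=\|y(u)\|_2^2\le1 .$$
For $t\in\mathbb R^p$, define
$$\tilde G(t)=\frac p\sigma\,\mathbb E_\theta\,G\Big(q(\theta)+\frac\sigma pXt\Big),\qquad F(t)=\mathbb E_\xi\,\tilde G(\xi+t),\qquad \omega=\frac{sp}\sigma .$$
Dropping the term $\lambda\beta'$ from $x(u)$ gives
$$\Big|z(u)-\frac{F(\omega\beta)-F(0)}\omega\Big|\le L\lambda=\frac\tau2 .$$

Each column of $X$ satisfies $\|x(b_l)\|\le2$. So $\tilde G$ is Lipschitz, with partial derivatives bounded by $2L$ almost everywhere. It follows that $F$ is continuously differentiable and $\nabla F(t)=\mathbb E\nabla\tilde G(\xi+t)$. The laws of $\xi$ and $\xi+t$ differ by at most $\|t\|_1$ in total variation. Hence
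$$\|\nabla F(t)-\nabla F(0)\|_\infty\le4L\|t\|_1 .$$
Integrating along the segment from $0$ to $\omega\beta$,
$$\Big|\frac{F(\omega\beta)-F(0)}\omega-\langle\nabla F(0),\beta\rangle\Big|\le4L\omega\|\beta\|_1^2\le4L\omega p=\frac\tau2 .$$

Take $\gamma=\Sigma^{-1/2}X\nabla F(0)$, which does not depend on $u$. Then $\langle\gamma,y(u)\rangle=\langle\nabla F(0),\beta\rangle$. The matrix $\Sigma^{-1/2}X$ has operator norm at most one, so $\|\gamma\|_2\le2L\sqrt p$. ∎

The next two arguments use the following consequence of (2):
$$\Big(1+\frac{16kpL^2}{\tau^2}\Big)^D=\Big(1+\frac{28800\,k^4L^2}{\alpha^2}\Big)^D<2^k. \tag{6}$$

**Lemma 5 (Every completed epoch finds a new direction).** When an epoch ends, at least one of its witnesses is not covered.

*Proof.* Suppose all witnesses are covered. If the epoch ended on a nonlinearity counterexample, then $u=\sum_ic_iu_i$ is covered too. Lemma 4 gives $\|z(u)-\sum_ic_iz(u_i)\|_\infty\le2\tau$, a contradiction.

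Otherwise the epoch had insufficiency counterexamples $(O_j,v_j,v'_j)$ for $j=1,\dots,k$. Let $z_j$ be their probes, including the last one, and let $\gamma_j$ be the vectors from Lemma 4. Put $y_j=y(v'_j)-y(v_j)$, so that $\|y_j\|_2\le2$. By Lemmas 3 and 4 and the definition of insufficiency,
$$
\begin{aligned}
|\langle\gamma_j,y_j\rangle|
&>\Big(\sum_{i<j}\big(z_i(v'_j)-z_i(v_j)\big)^2\Big)^{1/2}+\frac\alpha2-2\tau\\
&\ge\Big(\sum_{i<j}\langle\gamma_i,y_j\rangle^2\Big)^{1/2}+\frac\alpha2-2\tau-2\tau\sqrt k\\
&\ge\Big(\sum_{i<j}\langle\gamma_i,y_j\rangle^2\Big)^{1/2}+2\tau .
\end{aligned}
$$
The last step uses $\alpha/2=15\tau\sqrt k$.

Let $W_j=\tau^2I+\sum_{i<j}\gamma_i\gamma_i^\top$. The display gives $\langle\gamma_j,y_j\rangle^2>y_j^\top W_jy_j$. By Cauchy–Schwarz, $\gamma_j^\top W_j^{-1}\gamma_j>1$, so $\det W_{j+1}>2\det W_j$. On the other hand, $W_{k+1}\preceq(\tau^2+4kpL^2)I$. Thus $2^k<(1+4kpL^2/\tau^2)^D$, contradicting (6). ∎

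*Proof of Theorem 1.* The $p=2k^2$ anchor slots suffice for $k$ epochs, and unused slots give zero columns of $X$. Adding an uncovered witness $u$ multiplies $\det\Sigma$ by $1+\|y(u)\|_2^2>2$. Adding the other witnesses cannot decrease it.

Since $\|x(u)\|_2^2\le4H\le4k$, we always have $\Sigma\preceq(\lambda^2+4kp)I$. By Lemma 5, completing $k$ epochs would give
$$2^k<(1+4kp/\lambda^2)^D=(1+16kpL^2/\tau^2)^D,$$
contradicting (6). So at most $k-1$ epochs end. Each receives at most $k$ counterexamples, and the unfinished epoch receives at most $k-1$. This proves part 1.

Part 2 follows from $m(N(u))-m(N(u'))=s(m(u)-m(u'))$.

For part 3, the quotient $[O(N(u))-O(N(u_0))]/s$ is bounded by $2L$ in absolute value. By Hoeffding's inequality, averaging it over $O((L/\tau)^2\log(k/\delta))$ draws of $(\theta,\xi)$ gives error at most $\tau/2$, except with probability $\delta/k$. Evaluating $O$ within $s\tau/4$ adds at most $\tau/2$. There are fewer than $k$ coordinates. ∎

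### A.3 Proof of Theorem 2

Take $\mathcal U$ to be the set of all flows. We work on the event that every estimate and sampled flow has its stated accuracy, and bound its probability when counting episodes.

**Exploration ends.** A point chosen from an unserved cube is more than $11\tau$ from every earlier $\zeta_i$. By (4), distinct landmarks satisfy $\|z(v_i)-z(v_l)\|_\infty>\tau$. By Theorem 1(2), $\|m(v_i)-m(v_l)\|>\tau/L$. A round therefore has at most
$$M=(3L/\tau)^D=(3600Hk^{3/2}Q)^D$$
landmarks. The exponent is $D$, although $z$ may have more than $D$ coordinates.

**Matching succeeds.** After Step 1, every point of $Z$ is within $12\tau$ of a landmark. Let $c_i(\zeta)$ be the probability weights proportional to $(13\tau-\|\zeta-\zeta_i\|_\infty)_+$. The map $\zeta\mapsto\sum_ic_i(\zeta)\hat z(\rho_i)$ is continuous from $Z$ to $Z$, so it has a fixed point by Brouwer's theorem. A cube containing that point is served, and its linear program is feasible.

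For any solution found in Step 2, each landmark used satisfies $\|\zeta-\zeta_i\|_\infty\le14\tau$. If the check passes, two applications of (4) give
$$\|z(\nu)-z(v_i)\|_2\le24\tau\sqrt k\le\alpha .$$
A triple submitted in Step 3 has $|O(\nu)-O(v_i)|>2\alpha$, so it is a valid counterexample. By Theorem 1, the algorithm returns within $k^2$ rounds.

**The output is an approximate equilibrium.** When the algorithm returns, every difference examined in Step 3 is at most $3\alpha$. Fix a policy $\pi$ from that step, and put $\bar\nu=\sum_lw_l\Phi(\pi_l;v_l)$. Telescoping (5) over $i$ gives
$$|V(\pi;P_w^t\bar\nu)-V(\pi;P_w^{t+1}\nu)|\le3k\alpha .$$
Step 1 ensures $\|m(\nu)-m(\bar\nu)\|\le\alpha/L$. By Lemma 1,
$$|V(\pi;P_w^t\nu)-V(\pi;P_w^t\bar\nu)|\le\alpha .$$
Sum these bounds over $t<H$, apply (1), and add the bound for the test $V(\pi;\cdot)$. For every $i$, we obtain
$$|V(\pi;v_i)-J(\pi;w)|\le H(3k+1)\alpha+3\alpha\le\frac{7\varepsilon}{40}.$$
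The solver guarantees now give
$$
\begin{aligned}
\sup_\pi J(\pi;w)&\le J(\pi^+;w)+\tfrac\varepsilon8+2\alpha\\
&\le V(\pi^+;v_i)+\tfrac{7\varepsilon}{40}+\tfrac\varepsilon8+2\alpha\\
&\le V(\pi_i;v_i)+\tfrac{7\varepsilon}{40}+\tfrac\varepsilon4+2\alpha\\
&\le J(\pi_i;w)+\tfrac{14\varepsilon}{40}+\tfrac\varepsilon4+2\alpha\ \le\ J(\pi_i;w)+\varepsilon .
\end{aligned}
$$
Averaging with weights $w_i$ yields $\operatorname{Gap}(w)\le\varepsilon$.

**Calls and episodes.** There are at most $k^2(M+1)$ solver calls and $O(k^2M)$ estimates of $z$. By Theorem 1(3) and Lemma 2, an estimate with failure probability $\delta'$ costs
$$k^{O(1)}(L/\alpha)^2(L/\alpha)^6\log^2(kQ/\delta')=k^{O(1)}Q^8\log^2(kQ/\delta')$$
episodes. Each round also samples at most $M+1$ flows and evaluates $O(Hk^2)$ tests in Step 3, each at lower cost.

All estimates use fresh randomness, so their guarantees hold conditionally on the past. Take $\delta'=\delta/(Ck^5M)$ for a large absolute constant $C$. A union bound over the estimates made up to the first failure gives total failure probability at most $\delta$, with the stated counts.

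**Computation.** Suppose there is a landmark and some unserved cube meets $Z$. Since $Z$ is connected, some unserved cube meeting $Z$ touches a served cube. At most $26^kM$ cubes are served or touch a served cube. Testing one for intersection with $Z$ is a linear program, as is each test in Step 2. The estimates can be rounded within their error allowance. Since $2^k=(DQ)^{O(D)}$, these programs take $(DQ)^{O(D)}$ operations in total. Every flow passed to the simulator combines $O(k^3)$ empirical flows, where we take $u_0$ to be a single sampled episode. This gives the time bound.

**Reward-coupled games.** Here $\Phi(\pi;\nu)=\nu^\pi$ does not depend on $\nu$. Take $\mathcal U=\{\nu^w:w\text{ a mixture}\}$, which is convex, and store each flow as a mixture. Let $u_0$ be the flow of any policy, and take $\rho_i=\nu^{\pi_i}$ exactly. Then $\nu=\nu^w$, and the tests (5) are constant and can be omitted. Every remaining episode and solver call takes place at the flow of a known mixture, so deployment suffices. ∎

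### A.4 Proof of Theorem 3

Write $[n]=\{1,\dots,n\}$ and $\mathcal E=\{0,\pm e_1,\dots,\pm e_D\}$. A *discrete Brouwer function* is a map $g:[n]^D\to\mathcal E$ such that $y+g(y)\in[n]^D$ for all $y$, and $\|g(y)-g(y')\|_\infty\le1$ whenever $\|y-y'\|_\infty\le1$. Every such function has a zero. We use the following result.

> **Chen and Teng (2007, Theorem 2.2).** There is a constant $c$ such that, for all sufficiently large $n$, any randomized algorithm that finds a zero of every discrete Brouwer function on $[n]^D$ makes at least $(n/c^D)^{D-1}$ queries in expectation on some such function.

**The game.** Let $n=\lfloor1/(16dD\varepsilon)\rfloor$, and assume $n\ge2D$. Fix $g$ and a positive integer $K\ge6E(\varepsilon)$. Draw independent uniform keys $\kappa(y)\in[K]$ for $y\in[n]^D$.

An action is a *label* $(y,b,c)\in[n]^D\times\mathcal E\times[K]$. There is one initial state and one state for each label. The agent chooses a label in the initial state, and the state stores it from then on. Later actions have no effect.

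Split the $D$ coordinates into $H$ blocks of size $d$. Let $f_h$ be block $h$ of $(y+nb)/(2n\sqrt d)$, which has norm at most one. Given $m$, put $q=2n\sqrt d\,m$, and let $\bar q$ be $q$ clipped coordinatewise to $[1,n]$. Call a label *valid* if $b=g(y)$ and $c=\kappa(y)$. Define
$$r_h=\mathbf 1\{\text{the label is valid}\}\Big(1-\frac1{dn}\sum_{i\in\text{block }h}|y_i-\bar q_i|\Big).$$
This reward lies in $[0,1]$ and is $2$-Lipschitz in $m_h$. Features and transitions do not depend on $g$ or $\kappa$.

A valid label has value $H-\|y-\bar q\|_1/(dn)$, and an invalid label has value zero. An exact solver therefore rounds $\bar q$ to a grid point $y$ and returns $(y,g(y),\kappa(y))$.

**An equilibrium locates a zero.** Let $\operatorname{Gap}(w)\le\varepsilon$, and compute $q,\bar q$ from $\nu^w$, so that $q=\mathbb E_w[y+nb]$. Call a label *good* if it is valid and $y_i\in\{\lfloor\bar q_i\rfloor,\lceil\bar q_i\rceil\}$ for all $i$. Every other label loses at least $1/(2dn)$ against the best response. The other labels thus have total mass at most $2dn\varepsilon\le1/(8D)$.

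Suppose no good label has $g(y)=0$. Good grid points are within distance one of each other, so no two have opposite values of $g$. Hence one signed direction has good mass at least $7/(8D)$, and its opposite occurs on no good label. Say it is $e_i$; the other sign is symmetric.

Some good label then has $y_i<n$. This forces $\bar q_i<n$, and so $q_i\le\bar q_i$. However,
$$q_i-\bar q_i=\mathbb E_w[y_i-\bar q_i+nb_i]\ge-1+\frac{7n}{8D}-\frac{2n}{8D}>0,$$
a contradiction. One of the at most $2^D$ good grid points is therefore a zero of $g$.

**Simulation.** Given query access to $g$, draw the keys and run the learner. Each solver call costs one query. An episode whose grid point has already been returned by the solver needs no new query. Answer every other episode with zero rewards.

In this run, the learner's view is independent of the unrevealed keys. So the probability that any answer is wrong is at most $E(\varepsilon)/K\le1/6$. Finally, query the good grid points of the output. With probability at least $1/2$, this finds a zero using at most $S(\varepsilon)+2^D$ queries.

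Repeating until success gives
$$2\big(S(\varepsilon)+2^D\big)\ge(n/c^D)^{D-1}.$$
Since $n\ge1/(32D^2\varepsilon)$, the theorem follows. ∎

### A.5 Proof of Proposition 4

The symbols $M,\sigma,\gamma,\xi$ are local to this subsection. For policies $\pi_1,\dots,\pi_M$ and a mixture $w$ of them, put
$$U_i(w)=J(\pi_i;w),\qquad R(w)=\max_iU_i(w)-\sum_iw_iU_i(w).$$

**Lemma 6 (Restricted equilibrium).** With probability $1-\delta$, one can find $w$ with $R(w)\le\varepsilon/4$ using $M(DQ\log(4M))^{O(D)}\operatorname{polylog}(2/\delta)$ deployment episodes and operations.

*Proof.* Put $\sigma=\varepsilon/(8\log(4M))$ and $\gamma=\sigma^2/(1000L)$. Draw independent exponential variables $\xi_i$ of mean $\sigma$. For $y\in\mathbb R^M$, let
$$S_t(y)=\{i:\ y_i+\xi_i\ge\max_l(y_l+\xi_l)-t\}.$$
If $\|y-y'\|_\infty\le a$, then $S_t(y)\subseteq S_{t+2a}(y')$.

For fixed $y$, we claim that $\Pr(|S_t(y)|>2D)\le(t/\sigma)^{2D}$. We may assume $M>2D$. Condition on the indices of the $2D$ largest shifted values and on all the other shifted values, whose maximum we call $b$. The top values are then independent, each conditioned to exceed $b$. By memorylessness, each is at most $b+t$ with probability at most $t/\sigma$. All of them must be at most $b+t$ for $|S_t(y)|>2D$ to hold.

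Write $U(w)=G(m(\nu^w))$, where $G$ is $L$-Lipschitz from $\mathbb B$ to the sup norm. Take a $\gamma/L$-net of $\mathbb B$ of size at most $(3L/\gamma)^D$. The probability that some net point $q$ has $|S_{9\gamma}(G(q))|>2D$ is at most $(243L\gamma/\sigma^2)^D\le1/4$. Also $\Pr(\max_i\xi_i>\varepsilon/8)\le1/4$. Call a draw *good* if neither event occurs.

Build a family of faces of the simplex, starting from the vertex $\{1\}$. On each new face, take a grid of $\ell_1$-mesh $\gamma/L$. At each grid point $w$, obtain an estimate $\hat U(w)$ of sup-norm accuracy $\gamma$, and add the face $\{1\}\cup S_{5\gamma}(\hat U(w))$. Stop when no new face appears, and return the grid point with the smallest estimated $R$.

Each $S_{5\gamma}(\hat U(w))$ is contained in $S_{9\gamma}(G(q))$ for some net point $q$. On a good draw, there are thus at most $1+(12L/\gamma)^D$ faces, each with at most $2D+1$ vertices. Redraw and restart if either limit is exceeded or if $\max_i\xi_i>\varepsilon/8$. A draw is good with probability at least $1/2$, so $O(\log(2/\delta))$ attempts suffice. Each face has $(DL/\gamma)^{O(D)}$ grid points, and Hoeffding's inequality gives the stated cost.

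When the procedure stops, the union $\mathcal K$ of its faces is a cone with apex at vertex $1$. In particular, it is a contractible compact polyhedron. Define a continuous map into the simplex by
$$\Psi(w)_i\propto\Big(U_i(w)+\xi_i-\max_l\big(U_l(w)+\xi_l\big)+\gamma\Big)_+ .$$
For $w\in\mathcal K$ and a grid point $w'$ within $\gamma/L$ of it, Lemma 1 gives $\|U(w)-\hat U(w')\|_\infty\le2\gamma$. So $\Psi(w)$ is supported on $S_{5\gamma}(\hat U(w'))$, and $\Psi$ maps $\mathcal K$ into itself.

By the Lefschetz theorem, $\Psi$ has a fixed point in $\mathcal K$. At that point, $R\le\gamma+\varepsilon/8$. A neighbouring grid point has $R\le4\gamma+\varepsilon/8$, using $H\le L$. Estimates of $R$ are accurate to $2\gamma$, so the output has $R\le8\gamma+\varepsilon/8\le\varepsilon/4$. ∎

*Proof of Proposition 4.* Start with a list containing one policy. In round $t$, apply Lemma 6 to get $w_t$, and call the solver at $\nu^{w_t}$ to get $\pi$. Estimate $J(\pi;w_t)-J(w_t;w_t)$ within $\varepsilon/8$. If the estimate is at most $3\varepsilon/4$, return $w_t$, whose gap is then at most $\varepsilon$. Otherwise $\operatorname{Gap}(w_t)>5\varepsilon/8$, and we add $\pi$ to the list.

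Suppose $t'<t$ and $\|m(\nu^{w_{t'}})-m(\nu^{w_t})\|\le\varepsilon/(8L)$. The policy added in round $t'$ is then $3\varepsilon/8$-optimal against $w_t$. Hence $\operatorname{Gap}(w_t)\le3\varepsilon/8+\varepsilon/4=5\varepsilon/8$, and round $t$ is the last.

The representations of the non-final rounds are therefore more than $\varepsilon/(8L)$ apart. There are at most $(1+16Q)^D\le(17Q)^D$ such rounds. Lemma 6 and a union bound complete the proof. ∎
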